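\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{On the Critical Oversampling Rate of Sparse Second-Order $1$-bit Sigma-Delta Schemes and its Dependence on the Filter Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Greedy $1$-bit Sigma-Delta ($\Sigma\Delta$) quantization turns samples $y_n$ into bits $q_n$ through the recurrence
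\[
v_n=(h*v)_n+y_n-q_n,\qquad q_n=\sign((h*v)_n+y_n).
\]
For G\"unt\"urk's sparse second-order filter of length $k+1$ and signals of amplitude $1-\eps$, the classical $\ell^1$ criterion gives stability when $k\ge 2/\eps$. Joy, Krahmer and Lupoli showed that $k+1>e/\sqrt\eps$ is enough for bandlimited signals, at an oversampling rate of order at least $1/(k\eps^2)$.

We determine how far this result can be improved when $k\le c/\eps$, where $c$ is a small absolute constant. For every such $k$ covered by their theorem, the least oversampling rate that guarantees stability has the exact order
\[
\frac{k}{\log(2+k^2\eps)}.
\]
Thus substantially longer filters need more oversampling, and lengthening the filter can destroy stability. Every sparse filter of this family with $k\le c/\eps$ needs a rate of order at least $\eps^{-1/2}$. This order is attained at $k=\lceil e/\sqrt\eps\,\rceil$, and only by lengths of that order. The lower bounds come from explicit bandlimited signals and hold from the zero initial state.

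For Lipschitz inputs and a suitable bounded initial state, we prove the same square-root barrier for all second-order filters $h=\delta_0-\Delta^2g$ with $g\ge0$ and length at most $1/(200\eps)$, whether sparse or dense.
\end{abstract}

\section{Introduction}

A $\Sigma\Delta$ converter represents an oversampled signal by a stream of bits. It keeps track of past quantization errors in a state variable, and the accuracy of the representation is controlled by the size of that variable \cite{DD}. The first question about any such scheme is therefore whether it is \emph{stable}, meaning that the state stays bounded. This becomes delicate when the signal amplitude $\mu=1-\eps$ approaches one.

For the standard second-order scheme with constant input, state bounds were obtained by following the parabolic trajectories of the state \cite{HZ,FF}. Arbitrary bounded inputs can be handled by changing the quantization rule \cite{Y,DD}. Alternatively, one can keep the greedy rule and use a feedback filter of small $\ell^1$ norm \cite{G,DGK}. At second order, this calls for a filter length of order $1/\eps$.

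Joy, Krahmer and Lupoli \cite{JKL} recently reduced this length to order $\eps^{-1/2}$ by using the smoothness of bandlimited signals (see also \cite[Remark 4.3]{KL}). At that length, their theorem asks for an oversampling rate of order at least $\eps^{-3/2}$. Following an idea of Y\i lmaz \cite{Y}, they also show numerically that well-placed jumps in the input destabilize the scheme. These examples do not say how much oversampling bandlimited signals need. Nor do the lower bounds of \cite{KW}, which concern the decay of the reconstruction error.

In this paper we find the required rate up to absolute constants, for all lengths covered by \cite{JKL} up to a small multiple of $1/\eps$. The sufficient rate in \cite{JKL} decreases with the filter length, but the order of the true rate increases. At length $\lceil e/\sqrt\eps\,\rceil+1$ it is $\eps^{-1/2}$, and we show that no sparse filter of this family with length below $c/\eps$ achieves a better order. So the oversampling rate in \cite{JKL} can be reduced by a factor of order $1/\eps$, while the square-root filter length found there is the best choice in this range.

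The paper is organized as follows. Section 2 fixes the setting and states the results. Section 3 explains informally where the rates come from. Section 4 contains the proofs, first of stability and then of instability. Section 5 lists what remains open.

\section{Background and Main Results}

\subsection{Second-order \texorpdfstring{$\Sigma\Delta$}{Sigma-Delta} schemes}

Throughout, $0<\eps<1$ and $\mu=1-\eps$. Let $PW_1$ be the space of real $f\in L^2(\mathbb R)$ whose Fourier transform $\int f(t)e^{-2\pi i\xi t}\,dt$ vanishes outside $[-\frac12,\frac12]$. Bernstein's inequality \cite{B} states that
\begin{equation}\label{bern}
\|f^{(d)}\|_\infty\le\pi^d\|f\|_\infty\qquad(f\in PW_1,\ d\ge1).
\end{equation}
At oversampling rate $\lambda$, the input sequence is $y_n=f(n/\lambda)$, $n\ge0$.

Given a filter $h=(h_1,\dots,h_{k+1})$ and an initial state $(v_{-k-1},\dots,v_{-1})$, the greedy scheme is
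\begin{equation}\label{scheme}
q_n=\sign\bigl((h*v)_n+y_n\bigr),\qquad v_n=(h*v)_n+y_n-q_n\qquad(n\ge0),
\end{equation}
with $\sign(0)=1$. Write $\Delta x_n=x_n-x_{n-1}$. The filter is of \emph{second order} if $\delta_0-h=\Delta^2g$ for a sequence $g$ supported on $\{0,\dots,k-1\}$. Necessarily $g_0=1$. The \emph{sparse filter} of \cite{G,JKL} is
\begin{equation}\label{sparse}
h^{(k)}=\Bigl(\frac{k+1}{k},0,\dots,0,-\frac1k\Bigr),\qquad g_j=1-\frac jk\quad(0\le j<k).
\end{equation}

\begin{definition}
The filter $h^{(k)}$ is \emph{stable at rate $\lambda$} if $\|v\|_\infty$ is bounded uniformly over all $f\in PW_1$ with $\|f\|_\infty\le\mu$ and all initial states in $[-1,1]^{k+1}$. The \emph{critical oversampling rate} $\lambda^*(k,\eps)$ is the infimum of such $\lambda>0$.
\end{definition}

By dilating $f$, one sees that stability at one rate implies stability at all higher rates.

Two bounds are known. The $\ell^1$ criterion $\|h\|_{\ell^1}+\mu\le2$ gives $\|v\|_\infty\le1$ at every rate if $k\eps\ge2$; see \cite[Proposition 2.4]{JKL}. For $k\ge3$ and $(k+1)^2\eps>e^2$, the sufficient rate stated in \cite[Theorem 4.22]{JKL} is
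\begin{equation}\label{old}
\frac{16e\mu}{k\eps\bigl(\eps-e^2/(k+1)^2\bigr)},\qquad\text{which exceeds}\quad\frac{16e\mu}{k\eps^2}.
\end{equation}

\subsection{The critical oversampling rate}

\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that the following holds whenever $k\ge1$ and $k\eps\le c$.
\begin{itemize}
\item[i)] One has
\[
\lambda^*(k,\eps)\ge c\,\max\Bigl\{\frac{k}{\log(2+k^2\eps)},\ \frac1{k\eps}\Bigr\}.
\]
This remains true if only the zero initial state is allowed.
\item[ii)] If also $(k+1)^2\eps\ge e^2$, then
\[
\lambda^*(k,\eps)\le\min\Bigl\{19k,\ \frac{Ck}{\log(2+k^2\eps)}\Bigr\}.
\]
\end{itemize}
\end{theorem}

In the range of ii), the two bounds match up to a constant, logarithm included. They show that \eqref{old} is too large by a factor of order at least $(k\eps)^{-2}\log(2+k^2\eps)$. They also identify the best filter length.

\begin{coro}\label{cor}
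Let $c$ be as above. There is an absolute constant $C'$ such that, for all sufficiently small $\eps$:
\begin{itemize}
\item[i)] $\frac c2\,\eps^{-1/2}\le\min_{k\le c/\eps}\lambda^*(k,\eps)\le60\,\eps^{-1/2}$.
\item[ii)] If $k\le c/\eps$ and $\lambda^*(k,\eps)\le B\eps^{-1/2}$ with $B\ge1$, then $c/B\le k\sqrt\eps\le C'B\log(2+B)$.
\item[iii)] At the fixed rate $\lambda=60\,\eps^{-1/2}$, the filter $h^{(k)}$ is stable for $k=\lceil e/\sqrt\eps\,\rceil$, unstable for $C'/\sqrt\eps\le k\le c/\eps$, and stable again for $k\ge2/\eps$.
\end{itemize}
\end{coro}

The concluding section of \cite{JKL} asks whether dense filters can do better than sparse ones. The analysis there uses only a Lipschitz bound on the signal. For such inputs, we show that a large class of filters gives no gain in the order of the admissible Lipschitz constant.

\begin{theorem}\label{dense}
\leavevmode
\begin{itemize}
\item[i)] Let $h=\delta_0-\Delta^2g$ be any second-order filter of length $k+1$ with $g\ge0$, and let $k\eps\le1/200$. Then there are an initial state in $[-1,1]^{k+1}$ and an input with $|y_n|\le\mu$ and $|y_{n+1}-y_n|\le60\sqrt\eps$ for which $v$ is unbounded.
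\item[ii)] Let $\eps\le10^{-4}$ and $k=\lceil e/\sqrt\eps\,\rceil$. Then for $h^{(k)}$ the state is bounded uniformly over all initial states in $[-1,1]^{k+1}$ and all inputs with $|y_n|\le\mu$ and $|y_{n+1}-y_n|\le\sqrt\eps/17$.
\end{itemize}
\end{theorem}

The condition $g\ge0$ holds, for example, whenever the taps of $h$ are first nonnegative and then nonpositive. Indeed, $g$ is then first concave and then convex, and it vanishes at both ends. Part i) also shows that, within this class, the length $1/\eps$ required by the $\ell^1$ criterion has the right order for arbitrary bounded inputs.

\section{Two mechanisms of instability}

This section is heuristic, and the proofs do not rely on it.

The sequence $u=g*v$ satisfies $\Delta^2u=y-q$. When $y\approx\mu$, it moves like a ball under gravity $1-y\approx\eps$, and each bit $q_n=-1$ increases its velocity by $2$. A single such bit lifts $u$ to height about $1/\eps$. The sparse filter starts to brake a falling ball only about $k$ steps before it lands.

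\emph{Long filters.} Braking requires $y-q>0$, which is nearly impossible when $y\approx-\mu$. If the input swings from $\mu$ to $-\mu$ in much fewer than $k$ steps while the ball is high, the ball overshoots, and the next excursion is larger. To leave the height $1/\eps$ intact, the signal must be flat to accuracy about $1/(k^2\eps)$ before the swing. A bandlimited transition of this accuracy takes about $\lambda\log(2+k^2\eps)$ steps. This gives the first term in Theorem \ref{main} i).

\emph{Short filters.} A landing removes only $O(k)$ units of speed. A small dip in the input that adds much more speed than this therefore produces a higher bounce. The dip must end before the ball lands, which takes about $1/(k\eps)$ steps. This gives the second term.

A bandlimited signal cannot be changed in the future without changing its past. Our bandlimited examples therefore cannot react to the state. They are fixed in advance, and the estimates must not depend on the exact bit sequence.

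\section{Stability and Instability of Second-Order Filters}

\subsection{Problem setup and linear estimates}

For a second-order filter with $g\ge0$, put $m=\sum_jg_j$, $u=g*v$ and $p=\Delta u$. Then
\begin{equation}\label{newton}
\Delta^2u_n=\Delta p_n=y_n-q_n\quad(n\ge0),\qquad\|u\|_\infty\le m\|v\|_\infty.
\end{equation}
We use the greedy rule only through the following immediate consequences of \eqref{scheme}:
\begin{equation}\label{sign}
v_n>1\ \Longrightarrow\ q_n=1,\qquad v_n<-1\ \Longrightarrow\ q_n=-1.
\end{equation}
Hence all our arguments are symmetric under $(y,q,v)\mapsto(-y,-q,-v)$.

Until Section \ref{sec:dense}, the filter is $h^{(k)}$. Then $m=(k+1)/2$, and
\begin{equation}\label{pv}
p_n=v_n-\frac1k\sum_{j=1}^kv_{n-j},\qquad \Delta v_n=\frac{v_{n-1}-v_{n-k-1}}k+y_n-q_n.
\end{equation}
Let $r$ be the causal convolution inverse of $\Delta g$. Thus $r_n=0$ for $n<0$, $r_0=1$, and $r_n=\frac1k\sum_{j=1}^kr_{n-j}$ for $n\ge1$. The first bound below is essentially the one on the trajectory coefficients in \cite[Section 4.2]{JKL}. The second is a standard renewal estimate.

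\begin{lemma}\label{renewal}
For $n\ge1$,
\[
\frac1k\le r_n\le\frac e{k+1},\qquad\Bigl|r_n-\frac1m\Bigr|\le\frac1k\,2^{-\lfloor(n-1)/k\rfloor}.
\]
\end{lemma}

\begin{proof}
For $1\le n\le k$ we have $r_n=\frac1k(1+\frac1k)^{n-1}$, and each later term is an average of the previous $k$. This proves the first bound. It implies $|d_n|\le1/k$ for $n\ge1$, where $d_n=r_n-1/m$.

For $n\ge k$, the identity $(g*r)_n=1$ gives $\sum_{j=0}^{k-1}g_jd_{n-j}=0$. Therefore
\[
d_{n+1}=\frac1k\sum_{j=0}^{k-1}(1-g_j)d_{n-j}=\sum_{j=0}^{k-1}\frac j{k^2}\,d_{n-j}.
\]
The weights sum to less than $1/2$, so the second bound follows by induction.
\end{proof}

Set $U_n=\max_{i\le n}|u_i|$ and $P_n=\max\{1,\max_{i\le n}|p_i|\}$. The next lemma says that the bits follow the sign of $u$ when $u$ is large and slow, and that $u$ needs about $k$ steps to change on the scale $U_n$.

\begin{lemma}\label{linear}
Suppose that the initial state is zero and $\|y\|_\infty\le1$. Then for $n\ge0$:
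\begin{itemize}
\item[i)] $|v_n-u_n/m|\le3\max_{n-12k\le i\le n}|p_i|+2^{-11}P_n$;
\item[ii)] $q_n=\sign u_n$ whenever $|u_n|>4mP_n$;
\item[iii)] $|p_n|\le2+34\,U_n/k$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $v=r*p$, we have $v_n-u_n/m=\sum_{j\ge0}d_jp_{n-j}$. Lemma \ref{renewal} and $|d_0|\le1$ give $\sum_{j\ge0}|d_j|\le3$ and $\sum_{j>12k}|d_j|\le2^{-11}$. This proves i). It also gives $|v_n-u_n/m|\le3P_n$, so ii) follows from \eqref{sign}.

For iii), put $\xi=v-p$. By \eqref{pv} and \eqref{sparse},
\[
\xi_i=\frac{u_{i-1}}k+\sum_{j=0}^{k-1}\frac j{k^2}\,(p_{i-1-j}+\xi_{i-1-j}).
\]
For $i\le n$, summation by parts bounds the contribution of $p=\Delta u$ by $2U_n/k$. The weights sum to less than $1/2$, so $\max_{i\le n}|\xi_i|\le6U_n/k$.

Let $V=\max_{i\le n}|v_i|$ and suppose $V>2$, say $v_i=V$. If $l\le n$ and $v_l>1$, then $\Delta v_l\le2V/k$ by \eqref{sign} and \eqref{pv}. Going backwards from $i$, we get $v_{i-j}\ge V/2$ for $0\le j\le k/4$. Summing $v=\Delta u+\xi$ over these $\ell>k/4$ indices gives
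\[
\ell V/2\le2U_n+6\ell U_n/k.
\]
Hence $V\le\max\{2,28U_n/k\}$ in all cases, and iii) follows from $p=v-\xi$.
\end{proof}

\subsection{Stability for bandlimited functions}

In this subsection we assume
\begin{equation}\label{range}
k\ge100,\qquad(k+1)^2\eps\ge e^2,\qquad\|y\|_\infty\le\mu,
\end{equation}
and the initial state is arbitrary in $[-1,1]^{k+1}$. Put
\[
M=1+\frac7{(k+1)\eps}.
\]
Since $7/e^2<0.95$, we have $M+\frac54\le k$.

As in \cite{JKL}, we follow a trajectory from the moment the state leaves $[-1,1]$. The argument there keeps positive and negative trajectories more than $k$ steps apart, which one cannot expect when $\lambda$ is much smaller than $k$. We therefore allow small excursions of the opposite sign in the recent past.

\begin{lemma}\label{height}
Let $0\le n_0\le n$. Suppose that $v_{n_0-1}\le1$, that $v_i\ge-\frac54$ for $n_0-k-1\le i<n_0$, and that $q_i=1$ for $n_0\le i\le n$. Then $v_n\le M$.
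\end{lemma}

\begin{proof}
Shift indices so that $n_0=0$. Put $w_i=v_i+\frac54$ for $i\ge-1$ and $w_i=0$ for $i<-1$. The taps of $h$ sum to one and the last tap is negative, so $w_i-(h*w)_i\le-\eps$ for $0\le i\le n$. Also $w_{-1}\le\frac94$.

The inverse of $\delta_0-h$ is the positive sequence $\phi_j=r_0+\dots+r_j$. Hence
\[
w_n\le\tfrac94\,\phi_{n+1}-\eps\sum_{j=0}^n\phi_j.
\]
Let $\psi_j=\phi_j-1$ and $\beta=e/(k+1)$. Then $\psi_0=0$ and
\[
\psi_{j+1}^2-\psi_j^2=r_{j+1}(2\psi_j+r_{j+1})\le2\beta\phi_j.
\]
Consequently
\[
v_n\le1+\frac94\psi_{n+1}-\frac{\eps}{2\beta}\psi_{n+1}^2\le1+\frac{81\beta}{32\eps}\le M.\qedhere
\]
\end{proof}

\begin{definition}\label{persistent}
The input $y$ is \emph{persistent} if both $a=1-y$ and $a=1+y$ have the following property. Whenever $0\le n_0\le n$ and
\begin{equation}\label{flat}
n-n_0+1>\frac k{10},\qquad a_{n_0}\le\frac12,\qquad\sum_{i=n_0}^na_i\le M+\frac54,
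\end{equation}
one has $a_i\le1$ for $n\le i\le n+k+1$.
\end{definition}

\begin{prop}\label{persistence}
Under \eqref{range}, every persistent input gives $\|v\|_\infty\le M$.
\end{prop}

\begin{proof}
We prove two statements by simultaneous induction on $n$:
\begin{itemize}
\item[(a)] $|v_n|\le M$;
\item[(b)] if $\pm v_n>\frac54$, then $\pm y_i\ge0$ for $n\le i\le n+k+1$.
\end{itemize}
Both hold when $|v_n|\le1$. By symmetry, suppose $v_n>1$, and put $a=1-y$. Choose $n_0\ge0$ with $v_{n_0-1}\le1<v_i$ for $n_0\le i\le n$. On this interval $q_i=1$.

By (a) at earlier indices,
\[
1<v_{n_0}\le1+\frac{1-v_{n_0-k-1}}k-a_{n_0}\le1+\frac{1+M}k-a_{n_0}.
\]
Thus $a_{n_0}<1$, that is, $y_{n_0}>0$. By (b) at earlier indices, $v_i\ge-\frac54$ for $n_0-k-1\le i<n_0$. Lemma \ref{height} now gives (a). The display also gives $a_{n_0}<9/(4k)\le\frac12$.

Suppose that $v_n>\frac54$. From time $n_0$ until $v$ first exceeds $\frac54$, its increments are at most $5/(2k)$ by \eqref{pv}. So $n-n_0+1>k/10$. By \eqref{newton} and \eqref{pv},
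\[
\sum_{i=n_0}^na_i=p_{n_0-1}-p_n\le\tfrac94-(1-M)=M+\tfrac54.
\]
Hence \eqref{flat} holds, and persistence gives (b).
\end{proof}

\begin{theorem}[Stability]\label{upper}
Assume \eqref{range} and an initial state in $[-1,1]^{k+1}$. Then $\|v\|_\infty\le M$ in each of the following cases:
\begin{itemize}
\item[i)] $|y_{n+1}-y_n|\le1/(6k)$ for all $n\ge0$;
\item[ii)] $y_n=f(n/\lambda)$ with $f\in PW_1$, $\|f\|_\infty\le\mu$ and $\lambda\ge\min\{19k,\ Ck/\log(2+k^2\eps)\}$, where $C$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
i) Assume \eqref{flat}. Some index $i\in[n-2k+1,n]$ has $a_i\le\frac12$. Indeed, either $n_0$ lies in this interval, or the $2k$ values of $a$ on it sum to at most $k$. During the next $3k$ steps, $a$ increases by at most $\frac12$. So $y$ is persistent.

ii) If $\lambda\ge19k>6\pi k$, then i) applies by \eqref{bern}. Put $\Lambda=k^2\eps$. Taking $C$ large, we may therefore assume $\Lambda\ge240000$. By the $\ell^1$ criterion, we may also assume $k\eps<2$. Then $k>\Lambda/2$ and $M+\frac54\le12k/\Lambda$. Let
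\[
d=\lfloor\log_{500}(\Lambda/480)\rfloor,\qquad\sigma=\lfloor k/(20d)\rfloor.
\]
We have $1\le d\le k/40$ and $\sigma\ge k/(40d)$.

Assume \eqref{flat}, and write $a(t)=1\mp f(t/\lambda)$. Among the last $\lceil k/10\rceil$ indices of $[n_0,n]$, at least $k/20$ satisfy $a_i\le240/\Lambda$. Taking every $\sigma$-th one gives nodes $x_1<\dots<x_d$ with $|x_i-x_j|\ge\sigma|i-j|$.

Every $t\in[n,n+k+1]$ lies within $2k$ of all nodes. The absolute values of the Lagrange basis polynomials at $t$ therefore sum to at most
\[
\sum_{i=1}^d\frac{(2k/\sigma)^{d-1}}{(i-1)!\,(d-i)!}=\frac{(4k/\sigma)^{d-1}}{(d-1)!}\le\frac{(160d)^{d-1}}{(d-1)!}\le500^d.
\]
The interpolation formula with remainder and \eqref{bern} give
\[
a(t)\le\frac{240}\Lambda\,500^d+\frac{(2\pi k/\lambda)^d}{d!}\le\frac12+\Bigl(\frac{2\pi ek}{\lambda d}\Bigr)^d.
\]
This is at most $1$ if $\lambda\ge4\pi ek/d$, and then $y$ is persistent. Since $d$ is at least a constant multiple of $\log(2+\Lambda)$, the proof is complete.
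\end{proof}

\subsection{Bandlimited test signals and the first trajectory}

Both counterexamples smooth a step function with a kernel of Jackson type.

\begin{lemma}\label{kernel}
Let $\rho\ge1$ be an integer, $0<\eta\le1$, and $N=2+\lceil\log_4(1/\eta)\rceil$. There is a probability density $\kappa$ with
\[
\int_{|t|\ge D}\kappa(t)\,dt\le\eta(\rho/D)^3\qquad(D\ge\rho)
\]
and the following property. If $s$ has compact support, $|s|\le1$ and $\lambda\le\pi\rho/(8N)$, then $y_n=\mu(s*\kappa)(n)$ are the samples at rate $\lambda$ of some $f\in PW_1$ with $\|f\|_\infty\le\mu$.
\end{lemma}

\begin{proof}
Take $\kappa(t)$ proportional to $(\sin x/x)^{2N}$, where $x=4t/\rho$. The integral of $(\sin x/x)^{2N}$ over $|x|\le1$ is at least $2\cdot4^{-N}$. Over $|x|\ge X$ it is at most $2X^{1-2N}$. So the tail of $\kappa$ is at most $4^{1-N}(\rho/D)^{2N-1}$, which gives the bound.

The kernel has exponential type $8N/\rho$. Hence $f(t)=\mu(s*\kappa)(\lambda t)$ is an $L^2$ function of type at most $\pi$.
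\end{proof}

We will sum these tails over integers $D$ using
\begin{equation}\label{sums}
\sum_{D\ge\rho}(\rho/D)^3\le2\rho,\qquad\sum_{D\ge\rho}D(\rho/D)^3\le2\rho^2.
\end{equation}
The next lemma produces a first large trajectory from the zero state.

\begin{lemma}\label{start}
Let the initial state be zero and $\|y\|_\infty\le\mu$. Let $T,\tau$ be positive integers with $\eps T^2>32k$, $0.99T\le\tau\le T$ and
\[
\sum_{i=0}^\tau(\tau-i+1)(1-y_i)\le T/5.
\]
Then $u_\tau\ge T$ and $U_\tau\le2u_\tau$. If the $i$-th negative bit occurs at a time $n\le\tau$, then $u_n\ge i(i-1)-m$.
\end{lemma}

\begin{proof}
By \eqref{newton}, $u=x+z$, where
\[
x_n=\sum_{l=0}^n(n-l+1)(1-q_l),\qquad z_n=-\sum_{l=0}^n(n-l+1)(1-y_l).
\]
On $[-1,\tau]$, the sequence $x$ is nonnegative and nondecreasing, and $z$ is concave with $-T/5\le z\le0$.

As long as all bits equal $1$, we have $v\ge-1$ by \eqref{sign}. Hence $-m\le u_n=z_n\le-\eps(n+1)^2/2$. This fails at $n=\lfloor T/4\rfloor$, so the first negative bit occurs at a time $n_1\le T/4$. Thus $u_\tau\ge2(\tau-T/4)-T/5\ge T$. Also $-T/5\le u_n\le u_\tau+T/5$ for $n\le\tau$, which bounds $U_\tau$.

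The function $2(n-n_1+1)+z_n$ is concave on $[n_1-1,\tau]$ and is at least $-m$ at both ends, hence throughout. The remaining $i-1$ negative bits contribute at least $2(1+\dots+(i-1))$ to $x_n$.
\end{proof}

\subsection{Instability for long filters}

\begin{theorem}\label{long}
There is an absolute constant $c_1>0$ with the following property. If $k\ge2000$, $k\eps\le c_1$ and $\lambda\le c_1k/\log(2+k^2\eps)$, then $h^{(k)}$ is unstable at rate $\lambda$, even from the zero initial state.
\end{theorem}

\begin{proof}
\textbf{Step 1: the signal.} Put
\[
R=10^7,\quad\delta=\frac1{200R^2},\quad T=\Bigl\lfloor\frac\delta\eps\Bigr\rfloor,\quad\rho=\Bigl\lfloor\frac k{2000}\Bigr\rfloor,\quad\eta=\min\Bigl\{1,\frac{\delta T}{k^2}\Bigr\}.
\]
If $c_1$ is small enough, then
\begin{equation}\label{Tlarge}
T\ge(500R)^2k,\qquad\eps T^2>32k.
\end{equation}
Let $t_{-1}=-T$, and for $j\ge0$ let $t_j=R^jT$ and $H_j=t_j^2/T$. Fix $J$. Let $s=(-1)^j$ on $[t_{j-1},t_j)$ for $0\le j\le J$, and $s=0$ elsewhere. Define $y$ by Lemma \ref{kernel}. Since $\rho\ge k/4000$ and $1/\eta\le1+2k^2\eps/\delta^2$, that lemma applies to all $\lambda$ in the statement when $c_1$ is small.

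Let $I_0=[0,T-\rho]$ and $I_j=[t_{j-1}+\rho,t_j-\rho]$ for $j\ge1$. For $n\in I_j$, put
\[
b_n=1-(-1)^jy_n,\qquad D_n=\min\{n-t_{j-1},\,t_j-n\}.
\]
Then $0\le b_n\le\eps+2\eta(\rho/D_n)^3$. By \eqref{sums},
\begin{equation}\label{tails}
\sum_{n\in I_j}b_n\le\eps t_j+8\eta\rho\le\frac{2\delta H_j}k,\qquad\sum_{n\in I_j}D_nb_n\le\eps t_j^2+8\eta\rho^2\le2\delta H_j.
\end{equation}
We claim that for $0\le j\le J$,
\begin{equation}\label{claim}
(-1)^ju_{t_j-\rho}\ge H_j,\qquad U_{t_j-\rho}\le2|u_{t_j-\rho}|.
\end{equation}
As $J$ is arbitrary, this proves the theorem by \eqref{newton}.

The case $j=0$ follows from \eqref{tails} and Lemma \ref{start} with $\tau=T-\rho$. For the induction step we may assume by symmetry that $j$ is odd. Write
\[
t=t_{j-1},\qquad H=u_{t-\rho}\ge H_{j-1},\qquad I_j=[\alpha,\beta].
\]

\smallskip\noindent
\textbf{Step 2: the state survives the sign change.} If $U_{n-1}\le2H$, then Lemma \ref{linear} iii) gives $|p_n|\le2+34(2H+|p_n|)/k$. Since $H\ge k\ge2000$, this implies $|p_n|\le72H/k$. There are $2\rho\le k/1000$ steps from $t-\rho$ to $\alpha$. By induction over these steps,
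\[
0.9H\le u_\alpha\le1.1H,\qquad U_\alpha\le2H.
\]

\smallskip\noindent
\textbf{Step 3: reduction to a concave sequence.} Define $z$ on $I_j$ by $z_\alpha=z_\beta=0$ and $\Delta^2z_n=b_n$ for $\alpha+2\le n\le\beta$. The contribution of $b_n$ to $z$ is a tent function with height at most $D_nb_n$ and slopes at most $b_n$, in absolute value. Since $2\delta H_j=H_{j-1}/100$, \eqref{tails} gives
\[
|z|\le\frac H{100},\qquad|\Delta z|\le\frac H{100k}.
\]
The sequence $x=u-z$ satisfies $\Delta^2x_n=-1-q_n\le0$, so it is concave. Let $A=x_{n_*}\ge0.9H$ be its maximum. The set where $x\ge A/2$ is an interval $[n_1,n_2]$, with $\ell=n_2-n_1+1$ elements.

On $[\alpha,n_2]$ we have $0\le x\le A$. Thus $U_{n_2}\le3A$, and Lemma \ref{linear} iii) gives $P_{n_2}\le105A/k$.

\smallskip\noindent
\textbf{Step 4: the state cannot stay near its maximum.} We show that
\begin{equation}\label{ell}
\ell\le50\max\{k,\sqrt A\}.
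\end{equation}
Let $L=\lfloor(\ell-1)/4\rfloor$. If $L<12k$, we are done. Otherwise, concavity gives $|\Delta x_n|\le A/(2L)$ for $n_1+L\le n\le n_1+3L$. On this range,
\[
|p_n|\le\frac A{24k}+\frac H{100k}\le0.06\,\frac Ak,\qquad u_n\ge0.48A.
\]
For $n_1+2L<n\le n_1+3L$, Lemma \ref{linear} i) therefore yields
\[
v_n\ge\frac{0.96A}{k+1}-0.18\,\frac Ak-\frac{105}{2048}\,\frac Ak\ge0.7\,\frac Ak>1.
\]
So $q_n=1$ and $\Delta^2x_n=-2$ at these $L$ indices. It follows that $2L\le A/L$, which proves \eqref{ell}.

\smallskip\noindent
\textbf{Step 5: the descent happens early.} We have $n_*-\alpha\le2\ell$. This is clear if $n_1=\alpha$. Otherwise, concavity and $x_\alpha\ge0$ give
\[
\frac A2>x_{n_1-1}\ge A\,\frac{n_1-1-\alpha}{n_*-\alpha},
\]
so $n_*-\alpha<2(n_*-n_1+1)\le2\ell$.

From $|\Delta^2u|\le2$ and $\alpha+2\le2t$, we get $u_\alpha\le4t^2$ and $p_{\alpha+1}\le4t$. Also $|\Delta z|\le\eps Rt+8\rho\le t$ by \eqref{tails}. Concavity then gives $A\le4t^2+2\ell\cdot5t$. Together with \eqref{ell} and $k\le t$, this gives $\ell^2\le2500(4t^2+10\ell t)$. Hence
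\[
\ell\le25001\,t\le t_j/399.
\]
In particular, $n_2<\beta$ and $\beta-n_*\ge t_j/2$.

\smallskip\noindent
\textbf{Step 6: the overshoot.} Between $n_*$ and $n_2+1$, the sequence $x$ drops by more than $A/2$ in at most $\ell$ steps. By concavity,
\[
u_\beta=x_\beta\le A-\frac A{2\ell}\cdot\frac{t_j}2\le-\frac{At_j}{8\ell}\le-40A.
\]
Thus $|x|\le|u_\beta|$ on $I_j$, and $U_\beta\le2|u_\beta|$. Finally, \eqref{ell}, \eqref{Tlarge} and $A\ge0.9t^2/T$ give
\[
\frac A\ell\ge\frac1{50}\min\Bigl\{\frac Ak,\sqrt A\Bigr\}\ge\frac{0.9}{50}\,\frac tT\min\Bigl\{\frac Tk,\sqrt T\Bigr\}\ge\frac{9t_j}T.
\]
So $-u_\beta\ge H_j$, and \eqref{claim} is proved.
\end{proof}

\begin{remark}
This instability corrupts the output. Let $j<J$. For $n<2t_j$ we have $P_n\le4t_j$. By \eqref{claim} and Lemma \ref{linear} ii), $q_n=(-1)^j$ for at least $R^j/4-4m$ consecutive steps starting at $t_j-\rho$. The signal changes sign near $t_j$. So there are arbitrarily long constant runs of bits during which the signal is close to the opposite end of its range.
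\end{remark}

\subsection{Instability for short filters}

To locate the best filter length, we also need a lower bound for $k$ well below $\eps^{-1/2}$.

\begin{prop}\label{short}
There is an absolute constant $c_2>0$ with the following property. If $k^2\eps\le c_2$ and $\lambda\le c_2/(k\eps)$, then $h^{(k)}$ is unstable at rate $\lambda$, even from the zero initial state.
\end{prop}

\begin{proof}
\textbf{Step 1: the signal.} Put
\[
K=4m,\qquad S=10^4K,\qquad T=\Bigl\lfloor\frac1{10\eps}\Bigr\rfloor,\qquad w=\Bigl\lfloor\frac T{100S}\Bigr\rfloor.
\]
If $c_2$ is small, then $w\ge200S$ and $\eps T^2>32k$. Moreover, $w$ is at least an absolute constant times $1/(k\eps)$.

Let $(t_j,w_j,S_j)=20^j(T,w,S)$. Fix $J$, and let $B$ be the union of the intervals $B_j=[t_j+w_j,t_j+2w_j]$, $0\le j<J$. Define $y$ by Lemma \ref{kernel} with $\rho=w$, $\eta=10^{-3}$ and
\[
s=\mathbf 1_{[-E,E]}-\frac S{\mu w}\mathbf 1_B.
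\]
The lemma applies to all $\lambda$ in the statement when $c_2$ is small. For large $E$ and $0\le n\le t_J$,
\[
a_n:=1-y_n=a_n'+\frac Sw(\mathbf 1_B*\kappa)(n),\qquad\eps\le a_n'\le2\eps.
\]
In particular, $0<a_n\le0.01$.

Let $W_j=(t_j,t_j+3w_j]$. Since $w_j$ is an integer, $\sum_{n\in\mathbb Z}(\mathbf 1_{B_j}*\kappa)(n)=w_j$. By \eqref{sums}, at most $4\eta w$ of this sum lies outside $W_j$. Likewise, the other intervals of $B$ contribute at most $4\eta w$ to the sum over $W_j$, and $B$ contributes at most $4\eta w$ to the sum over any gap before, between or after the windows $W_j$. As $2\eps t_{j+1}\le10^{-4}S_j$, we obtain
\begin{equation}\label{pulse}
\Bigl|\sum_{n\in W_j}a_n-S_j\Bigr|\le\frac{S_j}{100},\qquad\sum_{t_j+3w_j<n\le t_{j+1}}a_n\le\frac{S_j}{100},\qquad\sum_{n=0}^Ta_n\le\frac S{100}.
\end{equation}
It suffices to prove that for $0\le j\le J$,
\begin{equation}\label{claim2}
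u_{t_j}\ge400^jT,\qquad P_{t_j}\le S_j/10.
\end{equation}

\smallskip\noindent
\textbf{Step 2: the case $j=0$.} By \eqref{sums},
\[
\sum_{n=0}^T(T-n+1)a_n\le\eps(T+1)(T+2)+2\eta Sw\le T/5.
\]
Lemma \ref{start} gives $u_T\ge T$. Let $i\ge1$ be the number of negative bits up to time $T$. By \eqref{newton} and \eqref{pulse}, $P_T\le\max\{2i,100K\}$. At the last of these bits, Lemma \ref{start} and Lemma \ref{linear} ii) give
\[
i(i-1)-m\le K\max\{2i,100K\}.
\]
Hence $i\le12K$ and $P_T\le100K\le S/10$.

\smallskip\noindent
\textbf{Step 3: one bounce.} Assume \eqref{claim2} for some $j<J$, and put $Z=3KS_j$. If $P_{n-1}\le2S_j$, then $P_n\le3S_j$, and Lemma \ref{linear} ii) gives
\begin{equation}\label{strip}
q_n=\sign u_n\quad\text{whenever }|u_n|>Z.
\end{equation}
We follow the trajectory through five phases. In all of them we find $|p_n|\le1.16S_j$, so \eqref{strip} remains available by induction on $n$. We also use that $p$ changes by at most $20K\le0.002S_j$ in any $10K$ steps.

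\emph{The dip.} On $W_j$ we have $u_n\ge400^jT-9w_jS_j\ge0.9\cdot400^jT>Z$. So $q_n=1$ there. By \eqref{pulse}, at the end of $W_j$ we have $p/S_j\in[-1.11,-0.89]$. Since $p\le S_j/10$ so far, also $u\le t_jS_j/5$.

\emph{The fall.} While $u>Z$, we have $q=1$ and $p/S_j\in[-1.12,-0.89]$. So $u\le Z$ after at most $t_j/4+1$ further steps.

\emph{The downward crossing.} The interval $[-Z,Z]$ has length $6KS_j$. Within $8K$ further steps there is therefore a first time $n_1$ with $u_{n_1}<-Z$. The speed $b=-p_{n_1-1}$ satisfies $b/S_j\in[0.88,1.13]$.

\emph{The rebound.} While $u<-Z$, we have $q=-1$ and $1.99\le\Delta p\le2$. If this lasts at least $\nu$ steps, then $u_{n_1+\nu-1}<u_{n_1-1}$, which forces $0.995(\nu+1)<b$. Now let $n_2=n_1+\nu$ be the first return to $u\ge-Z$. The inequality $u_{n_2}>u_{n_1}$ forces $\nu+3>b$. Hence
\[
0.87S_j\le-b+1.99(b-3)\le p_{n_2-1}\le-b+\frac{2b}{0.995}\le1.15S_j.
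\]

\emph{The rise.} Within $8K$ steps after $n_2$ we have $u>Z$ and $p/S_j\in[0.86,1.16]$. Adding the durations of the phases shows that this happens before time $2t_j$. From then until $t_{j+1}$, \eqref{strip} and \eqref{pulse} show inductively that $u$ increases, $q=1$ and $p\ge0.85S_j$.

Consequently $u_{t_{j+1}}\ge0.85S_j\cdot18t_j\ge400^{j+1}T$ and $P_{t_{j+1}}\le2S_j=S_{j+1}/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\Lambda=k^2\eps$, so that $1/(k\eps)=k/\Lambda$.

If $\Lambda\le c_2$, the maximum in i) is at most a constant times $1/(k\eps)$, and Proposition \ref{short} applies. If $\Lambda>c_2$, the maximum is at most a constant times $k/\log(2+\Lambda)$. In this case $k=\Lambda/(k\eps)\ge c_2/c\ge2000$ for small $c$, and Theorem \ref{long} applies.

In ii), the assumptions give $k+1\ge e^2/(2c)$. For small $c$ we thus have $k\ge100$, and Theorem \ref{upper} applies.
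\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
With $x=k\sqrt\eps$, Theorem \ref{main} i) reads
\[
\sqrt\eps\,\lambda^*(k,\eps)\ge c\max\Bigl\{\frac x{\log(2+x^2)},\frac1x\Bigr\}\ge\frac c2.
\]
This gives the lower bound in i), all of ii), and the instability in iii). For small $\eps$ and $k=\lceil e/\sqrt\eps\,\rceil$, we have $100\le k\le c/\eps$ and $19k\le60/\sqrt\eps$. Theorem \ref{upper} and the $\ell^1$ criterion give the remaining claims.
\end{proof}

\subsection{Dense filters}\label{sec:dense}

A Lipschitz input can react to the state, so much less information about the filter is needed. If $g\ge0$, then \eqref{sign} gives
\begin{equation}\label{restore}
u_n>m\quad\Longrightarrow\quad q_i=1\text{ for some }i\in(n-k,n].
\end{equation}
We also use a simple consequence of \eqref{newton}. Suppose that $\eps\le1/4$, $p_n=b\ge1$, and the input equals $\mu$ after time $n$. Then $\Delta^2u\ge-\eps$ whatever the bits are. For $i=\lfloor b/\eps\rfloor$ this gives
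\begin{equation}\label{coast}
u_{n+i}-u_n\ge ib-\frac{\eps\, i(i+1)}2\ge\frac{(b-\eps)^2}{2\eps}\ge\frac{b^2}{4\eps}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{dense}]
Part ii) is Theorem \ref{upper} i), because $k\ge100$ and $6k\le17/\sqrt\eps$.

For i), put $\rho=\lfloor(200\eps)^{-1/2}\rfloor\ge1$ and $H_0=100\max\{m,k,\rho^2\}$. Choose the initial state $v_{-1-j}=\sign(\Delta g_j)$, $0\le j\le k$. For the sparse filter this is the critical trigger of \cite{JKL}. Then $|u_{-1}|\le m$ and
\[
p_{-1}=\|\Delta g\|_{\ell^1}\ge2\|g\|_\infty\ge2\max\{1,m/k\}.
\]
Hold the input at $\mu$. By \eqref{coast}, $u$ reaches $\max\{1,m/k\}/\eps-m\ge H_0$. At the first time $n$ with $u_n\ge H_0$, we have $p_n>0$.

Now suppose that $y_n=\mu$, $u_n\ge H\ge H_0$ and $p_n>0$. Lower the input linearly until it equals $-\mu$ at time $n_0=n+\rho$, and hold it there. The increments have size at most $2/\rho\le60\sqrt\eps$. Since $|\Delta^2u|\le2$,
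\[
u_{n_0}\ge H-\rho(\rho+1)\ge0.98H.
\]
After $n_0$ we have $\Delta p_i=\eps-1-q_i\le\eps$. Let $n_1$ be the first time after $n_0$ with $u_{n_1}\le m$. By \eqref{restore},
\[
p_i-p_{i-k}\le k\eps-2\le-1\qquad(n_0+k\le i<n_1).
\]
Hence $n_1$ is finite. With $b=-p_{n_1}>0$, the same inequalities give
\[
-p_i\le b+1-\lfloor(n_1-1-i)/k\rfloor\qquad(n_0<i<n_1).
\]
Summing, we obtain
\[
0.97H\le u_{n_0}-u_{n_1}\le b+k\sum_{l\ge0}(b+1-l)_+\le\frac{k(b+3)^2}2.
\]
As $H\ge100k$, this implies $b\ge\sqrt{H/k}$. By the mirror image of \eqref{coast}, $u$ later falls to $m-H/(4k\eps)\le-2H$ or below.

At the first time after $n_0$ with $u\le-2H$, we have $y=-\mu$ and $p<0$. This is the starting situation with signs reversed and $H$ doubled. Repeating the step makes $u$, and hence $v$, unbounded.
\end{proof}

\section{Conclusions and Future Work}

For the sparse second-order filters with $e/\sqrt\eps-1\le k\le c/\eps$, the critical oversampling rate has order $k/\log(2+k^2\eps)$. Among all $k\le c/\eps$, the smallest possible order is $\eps^{-1/2}$, and it requires a length of order $\eps^{-1/2}$. Outside the range of the $\ell^1$ criterion, a smaller value of $\|h\|_{\ell^1}$ can therefore mean a less stable scheme.

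Several questions are not settled here. The constants in the bandlimited lower bounds are very small, so those results are asymptotic and do not give practical design values. We prove no lower bound for $c<k\eps<2$. Somewhere in this range, the critical rate drops from order $1/(\eps\log(1/\eps))$ to zero. We also do not claim that the bound $1/(k\eps)$ is sharp for short filters. Finally, Theorem \ref{dense} i) uses both $g\ge0$ and an input that reacts to the state. It would be interesting to know whether the square-root barrier holds for bandlimited inputs and every second-order filter of length at most $c/\eps$.

\end{document}
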